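# Pole Selection for Families of Systems: Approximate Convexity in Hardy Space and a Sharp $\mathcal H_2$ Approximability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galerkin methods for control design fix a set of poles before the transfer function to be approximated is known. Choosing these poles optimally is a nonconvex problem. We show that, for stable discrete-time systems and unweighted norms, it is convex up to a factor that depends only on the number of poles. Given any random pole selection of mean size $m$, one fixed selection of $n\ge m$ poles matches its mean squared $\mathcal H_2$ error within the sharp factor $(n+1)/(n+1-m)$, for all transfer functions simultaneously. In $\mathcal H_\infty$, the factor $1+\delta$ is reached with $O(m/\delta)$ poles.

For a finite family with rational coefficients and fixed rational $\alpha>1$, we compute in polynomial time at most $\alpha m$ simple poles whose worst-case $\mathcal H_2$ error is within $\sqrt{\alpha/(\alpha-1)}$ of that of the best $m$ poles. Achieving any smaller factor is NP-hard. We also give a convex method for worst-case $\mathcal H_\infty$ selection, and an additive $O(m/n)$ guarantee for convex Lipschitz design costs against norm-bounded $m$-pole designs. The multiplicative factors do not depend on settling times, matrix dimensions, or the size of the family.

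## I. Introduction

The Youla parameterization and system level synthesis turn many control design problems into convex programs over a Hardy space. These become finite dimensional once the poles of the decision variable are fixed. The usual choice places all poles at the origin, giving the finite impulse response (FIR) approximation, which needs many poles when the response settles slowly.

Fisher, Hug, and Dörfler [1], [2] proposed the simple pole approximation (SPA), in which the designer may use any stable poles. They proved density for space-filling selections, and the rate $n^{-1/2}$ for $n$ poles on an Archimedes spiral. Their constants grow as the poles of the target approach the unit circle. They adopt the spiral as a heuristic because the placement problem is nonconvex. This leaves open how the freedom offered by SPA should be used: given what is known about the target, which poles should be chosen, and how close to the best choice can an efficient method come?

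The same question arises for rational orthogonal bases in identification [3, Chapter 11]. When the prior knowledge is a region containing the poles, Tsuji points attain the optimal rate asymptotically [4]. For finite families, set-valued AAA and related algorithms find shared poles without a guarantee relative to the optimum [5]. For a single system the question is one of model reduction. There, local $\mathcal H_2$ methods [6], lower bounds [7], and an $\mathcal H_\infty$ relaxation with an order-dependent factor [8] are available, and exact $\mathcal H_\infty$ approximation is NP-hard [9]. We know of no earlier determination of how well the worst case over a family can be approximated.

Our contributions are as follows.

1. Any mixture of pole selections is dominated on the whole Hardy space by a single selection, possibly with repeated poles. The loss is determined exactly in $\mathcal H_2$, and the required number of poles up to a constant in $\mathcal H_\infty$ (Theorem 1).
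2. For finite families with rational coefficients, a semidefinite program (SDP) solves worst-case $\mathcal H_2$ pole selection within the same loss (Theorem 2). For every fixed ratio of pole budgets this is optimal unless P = NP (Theorem 3).
3. For such families, $\mathcal H_\infty$ tolerances attainable with $m$ poles are met within $1+\delta$ by $O(m/\delta)$ poles found from SDPs (Theorem 4).
4. For convex Lipschitz design costs, a constrained SPA design can be rounded to $n$ poles that compete with the best norm-bounded $m$-pole design up to an additive $O(m/n)$ (Theorem 5).

Several ingredients are classical. Lemma 2 is a form of suboptimal Hankel-norm approximation [10], [11], and rank conditions on generalized Gramians are familiar in model reduction [12]. Lemma 4 is the Bonsall–Walsh form [13] of Peller's trace-class estimate [14]. Lemma 7 extends an estimate of Pekarskii [15] to matrix functions with shared poles, using kernels modeled on Rusak's operators [16]. The atomic constraint in Theorem 5 was used for identification in [17]. The factor $(n+1)/(n+1-m)$ also occurs in column subset selection [18], and our hardness proof starts from [19].

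Section II fixes notation, Section III states the results, Section IV proves them, and Section V concludes.

## II. Preliminaries and Notation

Let $\mathbb D$ be the open unit disk. All transfer functions are real, rational, stable, and strictly proper, with arbitrary matrix dimensions. We identify $S(z)=\sum_{k\ge0}S_kz^{-k-1}$ with the sequence $(S_k)$ and with the power series $\sum_k S_k\zeta^k$. This preserves the $\mathcal H_2$ and $\mathcal H_\infty$ norms. Taking real parts of the coefficients of a complex series does not increase either norm. For matrices, $\|\cdot\|$ is the spectral norm.

A *pole selection* $\mathcal P$ is a finite multiset in $\mathbb D$ closed under conjugation. Multiplicities add in unions. Let $\mathcal A(\mathcal P)$ consist of the transfer functions with denominator $\prod_{p\in\mathcal P}(z-p)$, and set
$$e_\bullet(S,\mathcal P)=\min_{G\in\mathcal A(\mathcal P)}\|S-G\|_{\mathcal H_\bullet},\qquad \bullet\in\{2,\infty\}.$$
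For distinct poles, $\mathcal A(\mathcal P)$ is the SPA space of [1]. Perturbing a denominator splits repeated poles with an arbitrarily small increase in finitely many given errors.

Let $\sigma(y_0,y_1,\dots)=(y_1,y_2,\dots)$ be the backward shift on $\ell^2$, and let
$$B_{\mathcal P}(\zeta)=\prod_{p\in\mathcal P}\frac{\zeta-p}{1-\bar p\zeta}.$$
The scalar elements of $\mathcal A(\mathcal P)$ form the $\sigma$-invariant subspace $\ker B_{\mathcal P}(\sigma)$, of dimension $|\mathcal P|$. Its orthogonal projection $\Pi_{\mathcal P}$ is real and satisfies the standard identities
$$\|(I-\Pi_{\mathcal P})y\|=\|B_{\mathcal P}(\sigma)y\|,\qquad \|\Pi_{\mathcal P}(a^j)_{j\ge0}\|^2=\frac{1-|B_{\mathcal P}(a)|^2}{1-|a|^2}.\tag{1}$$
On vector sequences, $\Pi_{\mathcal P}$ acts channel by channel.

The Hankel operator $\Gamma_S=[S_{j+k}]_{j,k\ge0}$ has norm at most $\|S\|_{\mathcal H_\infty}$. It satisfies $\Gamma_G=\Pi_{\mathcal P}\Gamma_G\Pi_{\mathcal P}$ for $G\in\mathcal A(\mathcal P)$. Moreover,
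$$\min_{G\in\mathcal A(\mathcal P)}\|\Gamma_{S-G}\|=\|(I-\Pi_{\mathcal P})\Gamma_S\|.\tag{2}$$
The inequality $\ge$ is immediate. For the converse, the right side equals $\|\Gamma_{B_{\mathcal P}(\sigma)S}\|$. The matrix Nehari theorem [14] gives $h\in L^\infty$ of this norm whose analytic part $P_+h$ is $B_{\mathcal P}(\sigma)S$. Then $G=S-P_+(B_{\mathcal P}h)$ lies in $\ker B_{\mathcal P}(\sigma)$, and its real part attains (2).

Finally, for $n+1>m$, put
$$\rho(m,n)=\frac{n+1}{n+1-m}.$$
The constants $c_0,c_1,\dots$ and those implicit in $O(\cdot)$, $\lesssim$, and $\asymp$ are absolute.

## III. Main Results

### A. Approximate Convexity of Pole Selection

Choosing a pole selection at random produces convex combinations of error profiles. The first theorem shows that a single selection nearly achieves each such combination.

**Theorem 1 (Approximate Convexity).** *Let $m\ge1$, and let $\mathcal R$ be a random pole selection with $\mathbb E|\mathcal R|\le m$.*

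*(a) For each integer $n>m-1$ there is a selection $\mathcal P$ with $|\mathcal P|\le n$ such that*
$$I-\Pi_{\mathcal P}\preceq\rho(m,n)\,\mathbb E(I-\Pi_{\mathcal R}).\tag{3}$$
*In particular, $e_2(S,\mathcal P)^2\le\rho(m,n)\,\mathbb E\,e_2(S,\mathcal R)^2$ for every $S$.*

*(b) For each $\delta\in(0,1]$ there is a selection $\mathcal P$ with $|\mathcal P|\le c_1m/\delta$ such that, for every $S$,*
$$e_\infty(S,\mathcal P)^2\le(1+\delta)\,\mathbb E\,e_\infty(S,\mathcal R)^2.$$

Note that $\mathcal P$ does not depend on $S$. The factor in (a) and the order $m/\delta$ in (b) are both optimal. To see this, let $\mathcal R$ consist of $n+1$ poles at the origin with probability $m/(n+1)$, and be empty otherwise. If $|\mathcal P|\le n$, some nonzero FIR of length $n+1$ is orthogonal to $\mathcal A(\mathcal P)$, and it gives equality in (a). The Hankel operator of $z^{-n-1}$ has $n+1$ singular values equal to one. Hence $e_\infty(z^{-n-1},\mathcal P)=1$, and the same ratio $\rho(m,n)$ occurs in $\mathcal H_\infty$.

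One consequence is a minimax principle for arbitrary classes.

**Corollary 1 (Least Favorable Prior).** *Let $\mathcal S$ be a nonempty set of transfer functions, let $n\ge m\ge1$ be integers, and put*
$$v=\sup_\mu\ \inf_{|\mathcal P'|\le m}\int e_2(S,\mathcal P')^2\,d\mu(S),$$
*where $\mu$ ranges over finitely supported probability measures on $\mathcal S$. Then some $\mathcal P$ with $|\mathcal P|\le n$ satisfies $e_2(S,\mathcal P)^2\le\rho(m,n)v$ for all $S\in\mathcal S$.*

The same factor limits what can be gained without prior knowledge about frequency. Let $S^\theta$ have impulse response $[S_k\cos k\theta,\ S_k\sin k\theta]$.

**Proposition 1 (Comparison with FIR).** *For every $S$, every selection with $|\mathcal P|\le m$, and every integer $n\ge m$,*
$$\sum_{k\ge n}\|S_k\|_F^2\le\frac{\rho(m,n)}{2\pi}\int_0^{2\pi}e_2(S^\theta,\mathcal P)^2\,d\theta.$$

The left side is the squared error of the length-$n$ FIR approximation of each $S^\theta$. Thus, on average over frequency, FIR of length $2m$ is within $\sqrt2$ of any $m$ poles, including the spiral. We therefore turn to selections adapted to prior knowledge.

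### B. Worst-Case Selection in $\mathcal H_2$

Let $S^1,\dots,S^K$ be candidate targets, such as optimal responses at different operating points, with tolerances $\epsilon_i>0$. Let $N$ be the degree of the least common denominator of all their entries. We assume:

*(A1) The coefficients and tolerances are rational numbers given in binary.*

*(A2) The benchmark size $m$ is an integer with $1\le m<N$.*

Assumption A2 excludes the case where $m$ poles give zero error. Define
$$\operatorname{OPT}(m)=\inf_{|\mathcal P|\le m}\ \max_i\ e_2(S^i,\mathcal P)/\epsilon_i.$$

Choose an observable companion pair $(A,c)$ of order $N$ for the common denominator, and write $S^i_{jk}(z)=c(zI-A)^{-1}x_{ijk}$. Let $M_i=\sum_{j,k}x_{ijk}x_{ijk}^\top$, and let $Q\succ0$ solve $Q=A^\top QA+c^\top c$. The relaxation is the SDP
$$\begin{gathered}t^*=\min_{E\in\mathcal E_m}\ \max_i\ \operatorname{tr}(M_iE)/\epsilon_i^2,\\ \mathcal E_m=\{E=E^\top:\ A^\top EA\preceq E\preceq Q,\ \operatorname{tr}(Q^{-1}E)\ge N-m\}.\end{gathered}\tag{4}$$

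**Theorem 2 (Near-Optimal Pole Selection).** *Assume A1–A2. Given an integer $n\ge m$ and a rational $\rho'>\rho(m,n)$, one can compute in polynomial time a selection $\mathcal P$ of at most $n$ simple poles with*
$$\max_i\ e_2(S^i,\mathcal P)^2/\epsilon_i^2\ \le\ \rho't^*\ \le\ \rho'\operatorname{OPT}(m)^2.$$

The poles come from the eigenvalues of one matrix built from a solution of (4), and $t^*$ certifies their quality. A prescribed selection $\mathcal P_0$, such as the plant poles, can be included by first replacing $S^i$ with $B_{\mathcal P_0}(\sigma)S^i$.

For $n=\lfloor\alpha m\rfloor$ we have $\rho(m,n)<\alpha/(\alpha-1)$. The next theorem shows that this guarantee is the exact threshold.

**Theorem 3 (Approximability Threshold).** *Fix a rational $\alpha>1$ and a number $1\le\gamma<\sqrt{\alpha/(\alpha-1)}$. It is NP-hard to distinguish $\operatorname{OPT}(m)\le1$ from $\operatorname{OPT}(\lfloor\alpha m\rfloor)>\gamma$, even for families of scalar systems with simple real poles.*

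### C. Selection in $\mathcal H_\infty$ and Control Design

**Theorem 4 (Worst-Case $\mathcal H_\infty$ Selection).** *Assume A1–A2, let $\delta\in(0,1]$, and suppose some $\mathcal P^*$ with $|\mathcal P^*|\le m$ satisfies $e_\infty(S^i,\mathcal P^*)\le\epsilon_i$ for all $i$. Then a selection $\mathcal P$ of at most $c_2m/\delta$ simple poles, with $e_\infty(S^i,\mathcal P)\le(1+\delta)\epsilon_i$ for all $i$, can be constructed from the solutions of SDPs whose number and dimensions are polynomial in the input length and $1/\delta$.*

In control design the target is given only through a cost. Let $J$ be a convex function on transfer functions of fixed dimensions that is $L$-Lipschitz in the $\mathcal H_\infty$ norm. A mixed $\mathcal H_2/\mathcal H_\infty$ cost of a Youla parameter is an example. For $R>0$, let
$$J_m(R)=\inf\{J(\Phi):\ \Phi\in\mathcal A(\mathcal P),\ |\mathcal P|\le m,\ \|\Gamma_\Phi\|\le R\}.$$
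Let $\{\mathcal C_k\}$ be space-filling, meaning that $\mathcal C_k\to\overline{\mathbb D}$ in Hausdorff distance. Consider the finite convex program
$$\hat J_k=\min\Big\{J\Big(\sum_{p\in\mathcal C_k}\frac{1-|p|^2}{z-p}G_p\Big):\ G_{\bar p}=\overline{G_p},\ \sum_p\|G_p\|\le3mR\Big\}.\tag{5}$$

**Theorem 5 (Low-Order Design).**

*(a) We have $\limsup_k\hat J_k\le J_m(R)$. For every $k$ and $n\ge1$, a solution of (5) can be rounded to a design $\Phi$ with at most $n$ simple poles and*
$$J(\Phi)\le\hat J_k+c_3LR\,m/n.$$

*(b) For each fixed $\alpha>1$ and an explicit class of convex $1$-Lipschitz costs, it is NP-hard to distinguish $J_m(2)=0$ from the case where every design with at most $\alpha m$ poles costs at least $1/(12\alpha)$.*

Note that the rounding loss does not depend on $\mathcal C_k$. However, $L$ and $R$ depend on the design problem, and (a) does not bound how large $k$ must be.

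## IV. Proofs

### A. Proofs of Theorems 1(a) and 2, Corollary 1, and Proposition 1

We show that every selection gives a point of $\mathcal E_m$, and that every point of $\mathcal E_m$ can be rounded to a selection. Let $(A,c)$ be any stable observable pair, and let $y_x=(cA^kx)_{k\ge0}$. Define the error Gramian by $x^\top E_{\mathcal P}x=\|(I-\Pi_{\mathcal P})y_x\|^2$.

**Lemma 1.** $E_{\mathcal P}\in\mathcal E_{|\mathcal P|}$.

*Proof.* We have $y_{Ax}=\sigma y_x$, and $\sigma$ is a contraction preserving $\mathcal A(\mathcal P)$. Hence $A^\top E_{\mathcal P}A\preceq E_{\mathcal P}$. The form $x^\top(Q-E_{\mathcal P})x=\|\Pi_{\mathcal P}y_x\|^2$ lies between $0$ and $Q$ and has rank at most $|\mathcal P|$. This gives the other two constraints. ∎

**Lemma 2.** *Let $F=F^\top\succ A^\top FA$, and suppose $D=Q-F$ is invertible with $k$ positive eigenvalues. Put*
$$A_\circ=(A-I)(A+I)^{-1},\qquad H=-(A_\circ^\top F+FA_\circ),\qquad Z=A_\circ-D^{-1}H.$$
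*Then $Z$ has exactly $k$ eigenvalues $s$ with $\operatorname{Re}s<0$. The points $(1+s)/(1-s)$ form a selection $\mathcal P$ with $E_{\mathcal P}\preceq F$.*

*Proof.* For every symmetric $Y$,
$$A_\circ^\top Y+YA_\circ=2(A+I)^{-\top}(A^\top YA-Y)(A+I)^{-1}.\tag{6}$$
Thus $H\succ0$. Also, the Cayley transform $(A,c)\mapsto(A_\circ,c_\circ)$, with $c_\circ=\sqrt2\,c(A+I)^{-1}$, preserves observability Gramians. It follows that
$$A_\circ^\top D+DA_\circ=H-c_\circ^\top c_\circ,\qquad Z^\top D+DZ=-H-c_\circ^\top c_\circ\prec0.$$
By the inertia theorem [20], the stable subspace $\mathcal X$ of $Z$ has dimension $k$. Integrating the last inequality shows that $D$ is positive definite on $\mathcal X$. Therefore $D$ is negative definite on the $D$-orthogonal complement of $\mathcal X$.

Decompose $x(0)=\hat x(0)+w(0)$ along $\mathcal X$ and this complement. Let $\dot x=A_\circ x$, $\dot{\hat x}=Z\hat x$, and $w=x-\hat x$. Then $\dot w=A_\circ w+D^{-1}H\hat x$, so
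$$\begin{aligned}\frac d{dt}\big(w^\top Dw+x^\top Fx\big)&=w^\top Hw-|c_\circ w|^2+2w^\top H\hat x-x^\top Hx\\&=-|c_\circ w|^2-\hat x^\top H\hat x.\end{aligned}$$
Both trajectories decay, and $w(0)^\top Dw(0)\le0$. Hence
$$\int_0^\infty|c_\circ x-c_\circ\hat x|^2dt\le x(0)^\top Fx(0).$$
Apply the inverse Cayley transform to the joint system on $\mathbb R^N\times\mathcal X$. By (6), the integral equals $\|y_{x(0)}-\hat y\|^2$, where $\hat y$ is a free response of a discrete-time system with spectrum $\mathcal P$. Since $\hat y\in\mathcal A(\mathcal P)$, the claim follows. ∎

**Lemma 3.** *Let $X=A^\top XA+I$, $E\in\mathcal E_m$, and $n+1>m$. For all but at most $N$ values $\eta>0$, Lemma 2 applies to $F=\rho(m,n)E+\eta X$ and returns at most $n$ poles.*

*Proof.* The eigenvalues of $I-Q^{-1/2}EQ^{-1/2}$ are nonnegative and sum to at most $m$. So at most $n$ of them exceed $m/(n+1)=1-1/\rho(m,n)$. Thus $Q-\rho(m,n)E$, and hence $Q-F$, has at most $n$ positive eigenvalues. Also $F-A^\top FA\succeq\eta I$, and $\det(Q-F)$ is a polynomial of degree $N$ in $\eta$. ∎

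*Proof of Theorem 1(a).* Let $A$ be the backward shift on $\mathbb R^N$ and $c=(1,0,\dots,0)$, so that $y_x=(x,0,0,\dots)$. Averaging Lemma 1 gives $\mathbb E E_{\mathcal R}\in\mathcal E_m$. Lemma 3 then gives $\mathcal P_N$ with $|\mathcal P_N|\le n$ and
$$E_{\mathcal P_N}\preceq\rho(m,n)\,\mathbb E E_{\mathcal R}+I/N.$$

Pass to a subsequence along which the size is constant and the poles converge in $\overline{\mathbb D}$. Let $\mathcal P$ consist of the limits in $\mathbb D$. Blaschke factors whose zeros tend to the circle converge boundedly almost everywhere to unimodular constants. Hence $\|B_{\mathcal P_N}(\sigma)y\|\to\|B_{\mathcal P}(\sigma)y\|$ for every $y\in\ell^2$. This proves (3) on finitely supported sequences, and therefore on $\ell^2$. ∎

*Proof of Corollary 1.* Assume $v<\infty$, and take an $\mathcal H_2$-dense sequence in $\mathcal S$. Apply the minimax theorem to the convex hull of the squared-error vectors of its first $K$ members. This gives a finitely valued $\mathcal R$ with $|\mathcal R|\le m$ and $\mathbb E\,e_2^2\le v+1/K$ for each of them. Apply Theorem 1(a), and let $K\to\infty$ along a subsequence as in the preceding proof. ∎

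*Proof of Proposition 1.* Averaging over $\theta$ removes the off-diagonal terms, so the mean squared error is $\sum_k(1-(\Pi_{\mathcal P})_{kk})\|S_k\|_F^2$. By shift invariance, as in Lemma 1, the numbers $(\Pi_{\mathcal P})_{kk}$ are nonincreasing. Their sum is at most $m$, so $(\Pi_{\mathcal P})_{kk}\le m/(n+1)$ for $k\ge n$. ∎

*Proof of Theorem 2.* Since $e_2(S^i,\mathcal P)^2=\operatorname{tr}(M_iE_{\mathcal P})$, Lemma 1 gives $t^*\le\operatorname{OPT}(m)^2$. Lemma 3 gives the other inequality up to an arbitrarily small additive term. It remains to control the precision.

Call a positive number *tame* if the modulus of its logarithm is polynomially bounded in the input length. Nonzero eigenvalues of rational matrices of polynomial bit size have tame moduli.

Let $M=\sum_iM_i/\epsilon_i^2$ and $Y=\sum_{k<N}A^kM(A^\top)^k$. Minimality of the common denominator gives $Y\succ0$. An optimal $E$ is positive semidefinite and has $\operatorname{tr}(Q^{-1}E)\ge1$. Therefore
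$$NKt^*\ge N\operatorname{tr}(ME)\ge\operatorname{tr}(YE)\ge\lambda_{\min}(Y)\lambda_{\min}(Q).$$
So the available slack $(\rho'-\rho(m,n))t^*$ has a tame lower bound.

The set $\mathcal E_m$ lies in a ball of tame radius. For small tame $\eta$, it contains a ball of tame radius about $(1-\frac m{2N})Q+\eta X$. The ellipsoid method [21] therefore finds, in polynomial time, a rational feasible point within any tame accuracy of the optimum.

Choose a small tame rational $\eta$ admissible in Lemma 3. The matrix $Z$ is then rational of polynomial bit size. For each selected eigenvalue $s$, the number $2\operatorname{Re}s$ is a nonzero eigenvalue of $Z\otimes I+I\otimes Z$. Thus each resulting pole has tame distance from the circle. By (1), the errors have tame Lipschitz constants near these poles. Polynomial-precision root finding now gives distinct, conjugation-closed rational approximations of the poles within the available slack. ∎

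### B. Proofs of Theorems 1(b), 4, and 5(a)

We first represent low-order functions as superpositions of first-order terms with small total mass. We then turn any mass distribution into a short list of poles. For $a\in\mathbb D$ and $|x|=1$, put
$$\kappa_a(\zeta)=\frac{1-|a|^2}{1-\bar a\zeta},\qquad P_a(x)=\frac{1-|a|^2}{|1-\bar ax|^2}.$$
The series $\kappa_a$ corresponds to $(1-|a|^2)/(z-\bar a)$, and $\|\kappa_a\|_{\mathcal H_\infty}\le2$. Say that $f$ is *dominated* by a finite measure $\nu$ on $\mathbb D$ if $f=\int G(a)\kappa_a\,d\nu(a)$ with $\|G(a)\|\le1$.

**Lemma 4.** *For each $\mathcal P$ there is a measure $\nu_{\mathcal P}$ of mass at most $3|\mathcal P|$ that dominates every $f\in\mathcal A(\mathcal P)$ with $\|\Gamma_f\|\le1$.*

*Proof.* Let $da$ be area measure. Comparing Taylor coefficients gives $f=\frac1\pi\int(a^2f(a))''\kappa_a\,da$. Write $(1-t)^{-3/2}=\sum_j\beta_jt^j$ and $v_a=(\beta_ja^j)_j$. Since $\sum_{j+k=l}\beta_j\beta_k=(l+1)(l+2)/2$,
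$$(a^2f(a))''=2(v_a^\top\otimes I)\Gamma_f(v_a\otimes I).$$
This has norm at most $2\|\Pi_{\mathcal P}v_a\|^2$, so we may take $d\nu_{\mathcal P}=\frac2\pi\|\Pi_{\mathcal P}v_a\|^2da$. Log-convexity of the gamma function gives $\beta_j^2\le4(j+1)/\pi$. Hence
$$\nu_{\mathcal P}(\mathbb D)=2\sum_j\frac{\beta_j^2}{j+1}(\Pi_{\mathcal P})_{jj}\le\frac8\pi|\mathcal P|.\qquad∎$$

**Lemma 5.** *For each finite measure $\nu$ and $\eta>0$, there is a nonempty multiset $\mathcal Z\subset\mathbb D$ with $|\mathcal Z|\le\nu(\mathbb D)/\eta+1$ such that $\lambda=\sum_{w\in\mathcal Z}P_w$ satisfies*
$$\int\min\{1,P_a(x)/\lambda(x)\}\,d\nu(a)\lesssim\eta\qquad\text{for all }|x|=1.\tag{7}$$

*Proof.* Give the circle length one. To each dyadic arc $T$ attach the cell
$$W_T=\{a:\ a/|a|\in T,\ |T|/2<1-|a|\le|T|\},$$
with $0$ in the cell of the whole circle, which we call the root. For $a\in W_T$,
$$P_a(x)\asymp\pi_T(x):=\frac{|T|}{(|T|+d(x,T))^2}.$$
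Discarding mass at most $\eta$, we may assume that only finitely many generations carry mass.

Process the arcs from fine to coarse. Each arc pools the mass of its cell with the mass received from its children. It retains the largest possible integer multiple $n_T\eta$ and passes the remainder to its parent. The root retains everything, and its $n_T$ is increased by one. Let $\mathcal Z$ contain $n_T$ copies of a point of $W_T$. Then the size bound holds, and $\lambda\asymp\sum_Tn_T\pi_T$.

Fix $x$ and write $\lambda=\lambda(x)$. Call $T$ *near* if $d(x,T)\le|T|$, and *far* otherwise. Each generation has at most four near arcs, and ancestors of near arcs are near. If $T$ is far and $T'\subset T$, then $\pi_{T'}(x)\le4\pi_T(x)$.

A near arc with $n_T\ge1$ satisfies $|T|\ge c_4/\lambda$. Call a near arc *large* if it satisfies this inequality. In particular, the root is large. We split the mass into three parts.

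1. Mass retained at far arcs contributes $\lesssim\lambda^{-1}\sum_Tn_T\eta\,\pi_T(x)\lesssim\eta$ to (7).
2. Mass that visits a near arc which is not large cannot be retained before it reaches a large arc. It must pass through one of at most four near arcs in the coarsest generation with $|T|<c_4/\lambda$. Each passes on less than $\eta$, so this part contributes at most $4\eta$.
3. For the remaining mass, the first near arc $T$ it visits is large. The mass starts in $W_T$ or arrives from a far child, so $P_a(x)\lesssim1/|T|$. At most $(n_T+1)\eta$ of mass visits $T$. The contribution is therefore $\lesssim\frac\eta\lambda\sum_{T\text{ large}}(n_T+1)/|T|$.

In the last sum, $\sum n_T/|T|\lesssim\lambda$ because the arcs are near, and $\sum1/|T|\lesssim\lambda$ by a geometric series. This proves (7). ∎

**Lemma 6.** *Let $\mathcal Z$ be a selection of size $k\ge1$ and let $\lambda=\sum_{w\in\mathcal Z}P_w$. There is a selection $\mathcal P$ of size $2k-1$, and functions $\tilde\kappa_a$ in the complex span of $\mathcal A(\mathcal P)$ depending continuously on $a$, such that*
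$$|\kappa_a(x)-\tilde\kappa_a(x)|\le2\min\{1,P_a(x)/\lambda(x)\}\qquad(|x|=1).$$

*Proof.* Write $B=B_{\mathcal Z}=b/d$, with $b=\prod(\zeta-w)$ and $d=\prod(1-\bar w\zeta)$. On the circle, $|d|^2\lambda$ is a positive even trigonometric polynomial of degree at most $k-1$. By the Fejér–Riesz theorem it equals $|h|^2$, where $h$ is real, has degree at most $k-1$, and has no zeros in $\overline{\mathbb D}$.

Put $\tilde h(\zeta)=\zeta^{k-1}h(1/\zeta)$, so that $\Theta=\tilde h/h$ is inner. Since $\zeta B'/B=\lambda$ on the circle, $B'/B=h\tilde h/(bd)$ identically. Define
$$K_a(\zeta)=\frac{1-\overline{B(a)}B(\zeta)}{1-\bar a\zeta},\qquad r_a=\overline{a\Theta(a)}\,\frac{bd}{h^2}K_a,\qquad\tilde\kappa_a=\kappa_a(1-r_a).$$
The product $dK_a$ is a polynomial of degree at most $k-1$. Except for finitely many $a$, at $\zeta_0=1/\bar a$ we have $K_a(\zeta_0)=\zeta_0B'(\zeta_0)/B(\zeta_0)$, and hence
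$$r_a(\zeta_0)=\overline{\Theta(a)}\,\Theta(\zeta_0)=1.$$
So the pole of $\kappa_a$ cancels, and $h^2\tilde\kappa_a$ is a polynomial of degree at most $2k-2$. By continuity this holds for every $a$. Take $\mathcal P$ to consist of the zeros of $\zeta\tilde h(\zeta)^2$.

Let $u=|1-\overline{B(a)}B(x)|\le2$. On the circle $|bd/h^2|=1/\lambda$, so $|\kappa_ar_a|\le P_au/\lambda$. The Cauchy–Schwarz inequality for the reproducing kernel $K$ gives $|K_a(x)|^2\le\lambda(x)K_a(a)$. Thus
$$P_au^2\le\lambda(1-|B(a)|^2)\le2\lambda u.$$
Hence $P_au/\lambda$ is bounded by both $2$ and $2P_a/\lambda$. ∎

**Lemma 7.** *For each finite measure $\nu$ and $n\ge1$ there is a selection with $|\mathcal P|\le n$ such that, for every $S$ and every $f$ dominated by $\nu$,*
$$e_\infty(S,\mathcal P)\le\|S-f\|_{\mathcal H_\infty}+c_0\,\nu(\mathbb D)/n.$$

*Proof.* If $n<8$ or $\nu=0$, take $\mathcal P$ empty. Otherwise apply Lemma 5 with $\eta=8\nu(\mathbb D)/n$. Add the conjugates of $\mathcal Z$, which only increases $\lambda$. Lemma 6 then gives at most $4(n/8+1)\le n$ poles. By (7), replacing $\kappa_a$ with $\tilde\kappa_a$ in the representation of $f$ changes it by $O(\eta)$. Finally take real parts of the coefficients. ∎

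*Proof of Theorem 1(b).* We use one selection to control the Hankel norm and a second to pass to the $\mathcal H_\infty$ norm. By part (a), there is $\mathcal P_1$ with $|\mathcal P_1|\le3m$ and $I-\Pi_{\mathcal P_1}\preceq2\,\mathbb E(I-\Pi_{\mathcal R})$. The measure $\nu=\mathbb E\,\nu_{\mathcal P_1\cup\mathcal R}$ has mass at most $12m$. Let $\mathcal P_2$ be given by Lemma 7 for $\nu$ and $n=\lceil216c_0m/\delta\rceil$, and put $\mathcal P=\mathcal P_1\cup\mathcal P_2$.

Fix $S$, and write $\epsilon=e_\infty(S,\mathcal R)$ and $\bar\epsilon=(\mathbb E\epsilon^2)^{1/2}$. Choose best approximants $G_{\mathcal R}$ measurably. By (2) and the choice of $\mathcal P_1$, some $G_1\in\mathcal A(\mathcal P_1)$ has $\|\Gamma_{S-G_1}\|\le\sqrt2\,\bar\epsilon$. If $\bar\epsilon=0$ we are done.

Otherwise the event $\{\epsilon\le2\bar\epsilon\}$ has probability at least $3/4$, and on it $\|\Gamma_{G_{\mathcal R}-G_1}\|\le4\bar\epsilon$. Put
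$$f=\mathbb E[\,G_{\mathcal R}-G_1\mid\epsilon\le2\bar\epsilon\,].$$
By Lemma 4 and Fubini's theorem, $f/(6\bar\epsilon)$ is dominated by $\nu$. Moreover,
$$\|S-G_1-f\|_{\mathcal H_\infty}\le\mathbb E[\epsilon\mid\epsilon\le2\bar\epsilon]\le\bar\epsilon.$$
Lemma 7 gives $e_\infty(S,\mathcal P)\le(1+72c_0m/n)\bar\epsilon\le(1+\delta/3)\bar\epsilon$. Squaring proves the claim. ∎

*Proof of Theorem 5(a).* By Lemma 4, each competitor in $J_m(R)$ is dominated by a measure of mass at most $3mR$. Move each $a$ in its representation to a nearest point of $\mathcal C_k$, and take real parts. This gives feasible points of (5). They converge to the competitor in $\mathcal H_\infty$ by dominated convergence, which proves the first claim.

Every feasible point of (5) is dominated by a measure of mass at most $3mR$. Lemma 7, followed by a small splitting of repeated poles, proves the second claim. ∎

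For Theorem 4 we must also confine the measure to a small grid.

**Lemma 8.** *Let $\Lambda$ be a nonempty selection, $\tau=\max_{p\in\Lambda}(1-|p|)^{-1}$, and $s\in(0,1/2]$. There is an explicit grid $\mathcal G$ of $O(|\Lambda|s^{-3}\log(\tau/s))$ points with the following property. Each finite measure $\nu$ has an image $\nu'$ on $\mathcal G$ such that, if $\phi\in\mathcal A(\Lambda)$ and $f$ is dominated by $\nu$, then some $\tilde f$ dominated by $\nu'$ satisfies*
$$\|\phi-\tilde f\|_{\mathcal H_\infty}\le\|\phi-f\|_{\mathcal H_\infty}+O(s)\big(|\Lambda|\,\|\Gamma_\phi\|+\nu(\mathbb D)\big).$$

*Proof.* The idea is to evaluate slightly inside the disk, at a depth adapted to $\Lambda$. On $\overline{\mathbb D}$ let
$$\ell(y)=\min\{1,\min_{p\in\Lambda}|1-\bar py|\},\qquad t_y=1-s\ell(y).$$
The function $\ell$ is $1$-Lipschitz and at least $1/\tau$.

The derivative $\phi'(y)$ is the bilinear form of $\Gamma_{\sigma\phi}$ at $(y^j)_j$. By (1),
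$$\|\phi'(y)\|\le\|\Gamma_\phi\|\sum_{p\in\Lambda}\frac{1-|p|^2}{|1-\bar py|^2}\le\frac{2|\Lambda|\,\|\Gamma_\phi\|}{\ell(y)}.$$
Hence, for $|x|=1$,
$$\|\phi(x)-\phi(t_xx)\|\le4s|\Lambda|\,\|\Gamma_\phi\|.\tag{8}$$

For $0\le t\le1$, the quantity $|1-\bar atx|$ is at least $1-|a|$ and at least $|1-\bar ax|/2$. Also $|t_x-t_a|\le s|1-\bar ax|$. Therefore
$$|\kappa_a(t_xx)-\kappa_a(t_ax)|\le4s.\tag{9}$$
The function $\kappa_a(t_a\zeta)$ equals $\kappa_{t_aa}(\zeta)$ times a number in $(0,1]$. The point $t_aa$ lies in $\Omega=\{w:1-|w|\ge s\ell(w)/2\}$.

A cell $W_T$ meeting $\Omega$ contains a point with $\ell\le2|T|/s$. Thus $|T|\ge s/(2\tau)$. Furthermore, either $|T|\ge s/2$, or $T$ is within $O(|T|/s)$ of the direction of a point of $\Lambda$. So each generation has $O(|\Lambda|/s)$ such cells.

Let $\mathcal G$ contain an $s|T|$-net of $O(s^{-2})$ points in each such cell. The derivative of $w\mapsto\kappa_w$ has $\mathcal H_\infty$ norm $O(1/(1-|w|))$. Moving $t_aa$ to the net therefore changes $\kappa_{t_aa}$ by $O(s)$. Let $\nu'$ be the image of $\nu$ under this map.

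By (9), we obtain $\tilde f$ dominated by $\nu'$ with $\|\tilde f(x)-f(t_xx)\|\lesssim s\,\nu(\mathbb D)$. Combine this with (8) and the maximum principle for $\phi-f$. ∎

*Proof of Theorem 4.* Realize $S^i$ with state matrix $I\otimes A$ and output matrix $I\otimes c$, and let $Y_i$ be its reachability Gramian. Then
$$\|(I-\Pi_{\mathcal P})\Gamma_{S^i}\|^2=\|Y_i^{1/2}(I\otimes E_{\mathcal P})Y_i^{1/2}\|.$$
First minimize $t$ over $E\in\mathcal E_m$ subject to $Y_i(I\otimes E)Y_i\preceq t\epsilon_i^2Y_i$ for all $i$. By (2), $E_{\mathcal P^*}$ is feasible with $t=1$.

Round as in Theorem 2 with $n=2m$. This gives $\mathcal P_1$ with $\|(I-\Pi_{\mathcal P_1})\Gamma_{S^i}\|\le2\epsilon_i$. The minimizations in (2) are finite SDPs. They give $G^i\in\mathcal A(\mathcal P_1)$ such that $\phi_i=(S^i-G^i)/\epsilon_i$ has Hankel norm at most $2$.

All $\phi_i$ lie in $\mathcal A(\Lambda)$, where $\Lambda$ is the union of $\mathcal P_1$ and the spectrum of $A$. Here $|\Lambda|\le3N$. The corresponding $\tau$ is tame: this was shown above for the rounded poles, and for the others $1-|p|^2$ is an eigenvalue of $I-A\otimes A$.

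Let $G^{i*}\in\mathcal A(\mathcal P^*)$ meet the tolerances, and put $f_i=(G^{i*}-G^i)/\epsilon_i$. Then $\|\phi_i-f_i\|_{\mathcal H_\infty}\le1$ and $\|\Gamma_{f_i}\|\le3$. By Lemma 4, all $f_i$ are dominated by $3\nu_{\mathcal P^*\cup\mathcal P_1}$, which has mass at most $27m$.

Apply Lemma 8 with $s$ a small absolute multiple of $\delta/N$. It shows that the following constraints, in scalars $\nu_w$ and complex matrices $G_{iw}$ for $w\in\mathcal G$, are feasible:
$$\sum_w\nu_w\le27m,\qquad\|G_{iw}\|\le\nu_w,\qquad\Big\|\phi_i-\sum_wG_{iw}\kappa_w\Big\|_{\mathcal H_\infty}\le1+\frac\delta3.$$
They do not involve $\mathcal P^*$, and by the bounded real lemma they form an SDP of polynomial dimension. Apply Lemma 7 to any solution, with $n=\lceil81c_0m/\delta\rceil$, and add the poles $\mathcal P_1$. The errors are at most $(1+2\delta/3)\epsilon_i$. The remaining slack allows repeated poles to be split. ∎

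### C. Proofs of Theorems 3 and 5(b)

We encode the vertices of a hypergraph as widely separated time scales, so that each pole can serve at most one vertex. We use the following theorem of Guruswami and Lee [19]. For fixed integers $k,l\ge2$ and fixed $\varepsilon>0$, given a $kl$-uniform hypergraph on $V$ vertices, it is NP-hard to distinguish:

- (Y) Some $k$-coloring of the vertices uses each color at least $l-1$ times in every edge.
- (N) Every set of at least $\varepsilon V$ vertices contains an edge.

Put $r=kl$ and $\beta=\beta_0V$, where $\beta_0$ is a large fixed integer. For $j=1,\dots,V$, let
$$q_j=\frac{\beta^{2j}-1}{\beta^{2j}+1},\qquad s_j(z)=\frac{\sqrt{1-q_j^2}}{z-q_j}.$$
The $s_j$ have unit $\mathcal H_2$ norm and rational coefficients of polynomial bit size.

In the hyperbolic metric $d_h(p,q)=\operatorname{artanh}\big|\frac{q-p}{1-\bar pq}\big|$, we have $d_h(q_i,q_j)=|i-j|\log\beta$. Thus
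$$0<\langle s_i,s_j\rangle=\operatorname{sech}d_h(q_i,q_j)\le2/\beta\qquad(i\ne j).\tag{10}$$
Call a vertex $j$ *missed* by $\mathcal P$ if all poles are at distance at least $\frac12\log\beta$ from $q_j$. At least $V-|\mathcal P|$ vertices are missed. If $|\mathcal P|\le V$, then by (1) each missed vertex satisfies
$$\|\Pi_{\mathcal P}s_j\|^2=1-B_{\mathcal P}(q_j)^2\le\sum_{p\in\mathcal P}\operatorname{sech}^2d_h(p,q_j)\le4/\beta_0.\tag{11}$$

*Proof of Theorem 3.* Choose positive integers $t,k$ with $1-\gamma^{-2}<t/k<1/\alpha$. Take $l$ so large that $u=r-t(l-1)$ is less than $r/\gamma^2$. Choose a rational common tolerance $\epsilon$ with $u<\epsilon^2<r/\gamma^2$. Set $\varepsilon=1-\alpha t/k$ and $m=\lfloor tV/k\rfloor$.

For each edge $e$, let $S^e=\sum_{j\in e}s_j$. By (1) and (10),
$$\Big|e_2(S^e,\mathcal P)^2-\sum_{j\in e}B_{\mathcal P}(q_j)^2\Big|\le2r^2/\beta.$$

In case (Y), select the points $q_j$ in the $t$ smallest color classes. There are at most $m$ of them, and each edge has at most $u$ other vertices. Every squared error is then at most $u+2r^2/\beta$, which is below $\epsilon^2$ for large $\beta_0$.

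In case (N), any selection of at most $\alpha m$ poles misses at least $\varepsilon V$ vertices, and therefore misses a whole edge. By (11), the squared error for that edge is at least $r(1-4/\beta_0)-2r^2/\beta$. This exceeds $\gamma^2\epsilon^2$ for large $\beta_0$. ∎

*Proof of Theorem 5(b).* Take $k=\lceil2\alpha\rceil$, $l=2$, $\varepsilon=1/2$, and $m=\lfloor V/k\rfloor$, so that $r\le6\alpha$. For scalar $\Phi$, define the convex $1$-Lipschitz cost
$$J(\Phi)=\max\Big\{0,\ \|\Gamma_\Phi\|-2,\ \max_e\frac1r\Big(1-\sum_{j\in e}\langle\Gamma_\Phi s_j,s_j\rangle\Big)\Big\}.$$

In case (Y), let $U$ be a smallest color class, and put $\Phi=\sum_{j\in U}(1-q_j^2)/(z-q_j)$. Then $\Gamma_\Phi=\sum_{j\in U}s_js_j^\top$ has norm at most $2$ by (10). Since $U$ meets every edge, $J(\Phi)=0$.

In case (N), let $\Phi$ have at most $\alpha m\le V/2$ poles, so that some edge is missed. If $\|\Gamma_\Phi\|\ge3$, then $J(\Phi)\ge1$. Otherwise (11) gives $|\langle\Gamma_\Phi s_j,s_j\rangle|\le12/\beta_0$ on the missed edge. For large $\beta_0$, this yields $J(\Phi)\ge1/(2r)\ge1/(12\alpha)$. ∎

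## V. Conclusion

In the unweighted $\mathcal H_2$ and $\mathcal H_\infty$ norms, pole selection is convex up to a loss set by the pole budget alone. For the worst-case $\mathcal H_2$ error of a finite family, doubling the budget comes within $\sqrt2$ of the global optimum, whatever the settling times, and no polynomial-time method guarantees a smaller constant unless P = NP.

The guarantee for general design costs is additive and involves a Lipschitz constant and a norm bound. We have not obtained a multiplicative guarantee for families with arbitrary frequency weights, nor the exact approximability threshold in $\mathcal H_\infty$.
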